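# Error bounds for Euler approximation of strictly convex time-invariant linear-quadratic control problems with singular and chattering solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euler's method for linear-quadratic control problems in which the control enters linearly and takes values in a polytope. The matrices are constant, the linear terms of the cost are smooth, and the cost is strictly convex as a function of the control. Nothing is assumed about the optimal control, which may have singular arcs of any order and may chatter. For every $\varepsilon>0$ the discrete optimal controls have total variation $O(h^{-\varepsilon})$ and $L^1$-error $O(h^{1/(2q)-\varepsilon})$. Here $h$ is the mesh size and $q$ is an integer computed from the matrices. For each $q$ the exponent $1/(2q)$ is best possible in this class. With polyhedral state constraints satisfying a Slater condition, the error is $O(h^{1/(2q+1)-\varepsilon})$. Convergence can fail if the matrices depend on time, or if strict convexity is replaced by uniqueness of the solution.

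## 1. Introduction

The subject of this paper is the problem

$$
\text{(OQ)}\qquad
\begin{aligned}
\min\ & f(x,u)\\
\text{s.t. }\ & \dot x(t)=Ax(t)+Bu(t),\quad x(0)=x^0,\\
& u(t)\in U,\qquad Ex(t)\le d\qquad\text{for a.a. }t\in[0,T],
\end{aligned}
$$

with state $x(t)\in\mathbb R^n$, control $u(t)\in\mathbb R^m$ and cost

$$
f(x,u)=\tfrac12x(T)^{\mathsf T}Qx(T)+w_T^{\mathsf T}x(T)+\int_0^T\tfrac12x(t)^{\mathsf T}Wx(t)+w(t)^{\mathsf T}x(t)+r(t)^{\mathsf T}u(t)\,dt .
$$

All matrices are constant, $Q$ and $W$ are symmetric and positive semidefinite, $w$ and $r$ are of class $C^\infty$ on $[0,T]$, and $U$ is a nonempty compact convex polytope. The state constraints $Ex\le d$ may be absent. We ask whether the controls computed by Euler's method converge when nothing is known about the solution.

Alt, Baier, Gerdts and Lempio [1] treated box constraints and time-dependent matrices. They proved $L^1$-estimates of order $1/2$ and $1$ when the switching function has finitely many zeros and grows linearly near them. Veliov [17] had earlier considered Mayer problems. Later papers allow zeros of higher multiplicity [9, 14], nonlinear systems [2, 12] and more accurate schemes [13]. These estimates rest on a bang-bang structure or on a growth condition in the $L^1$-norm of the control. Such a condition fails on a singular arc in the interior of $U$.

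For singular arcs, the closest result is due to Felgenhauer [7]. She proved first order convergence for a discretized optimality system, assuming a bang-singular-bang solution and second-order conditions. The estimates for state constraints in [5, 6] concern constraints of first order and continuous optimal controls. Without assumptions on the solution, weak convergence of the controls is available [8], but this does not exclude oscillations on the scale of the grid.

These results leave out common situations. Singular arcs of order two are typically entered through infinitely many switchings [18], and for a triangle $U$ the switching pattern can be chaotic [10]. Chattering is regarded as an obstacle to the convergence of numerical methods [19]. We know of no earlier error estimate for the Euler controls in these cases.

Our assumptions concern only the data. Let $G(z)=W^{1/2}(zI-A)^{-1}B$, and let $\mathcal U$ be the set of measurable controls with values in $U$.

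**(A1)** The rational matrix $G$ has full column rank $m$.

**(A2)** There is $u^\circ\in\mathcal U$ whose trajectory satisfies $Ex^\circ(t)<d$ for all $t\in[0,T]$.

Assumption (A2) is void without state constraints. Assumption (A1) is equivalent to strict convexity of the cost in $u$ (see Section 3), so (OQ) has a unique solution $(x^*,u^*)$. The *order* $q\ge1$ of the problem is the least integer such that $G^+=(G^{\mathsf T}G)^{-1}G^{\mathsf T}$ satisfies

$$G^+(z)=O(|z|^q)\qquad(z\to\infty).$$

For $m=1$ it is the least integer with $WA^{q-1}B\ne0$, which is the usual order of singular arcs. If $W$ is positive definite and $B$ is injective, then $q=1$.

Under (A1) and (A2) we prove that, for every $\varepsilon>0$ and small $h$, every discrete optimal control $u_h^*$ has total variation at most $c_\varepsilon h^{-\varepsilon}$, and

$$
\|u_h^*-u^*\|_1\le c_\varepsilon\begin{cases}h^{\frac1{2q}-\varepsilon}&\text{without state constraints,}\\[2pt] h^{\frac1{2q+1}-\varepsilon}&\text{with state constraints.}\end{cases}
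$$

The scheme is the one in [1], without regularization. The exponent $1/(2q)$ cannot be increased. We do not know whether $1/(2q+1)$ is optimal, or whether $\varepsilon$ can be removed. These are worst-case bounds, and they do not replace the first order estimate of [1] for regular bang-bang solutions.

The main step is to show that the discrete active set changes only $O(h^{-\varepsilon})$ times, if negligibly small slacks and multipliers are ignored. The argument uses three known ideas:

- Weighted projections are bounded independently of the weights [4, 15]. We need a version for complex frequencies.
- Constraints are scaled by the ratio of multiplier to slack, and gaps between scales are exploited, as in the interior point method of Vavasis and Ye [16].
- A commutator estimate of the kind used in compensated compactness [11] localizes the problem in time.

Section 2 introduces the discretization, and Section 3 estimates optimal values and outputs. Section 4 rewrites the discrete optimality conditions with arbitrary weights. Section 5 describes the structure of the discrete controls, from which Section 6 derives the error bounds. Section 7 contains the examples.

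We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, and $\mathrm V_0^T$ for the total variation. With $N$ the number of time steps, $a\lesssim b$ means $a\le cb$ for all sufficiently large $N$. The constant $c$ and the threshold for $N$ may depend on the data and on parameters declared fixed. They never depend on the discrete solution or on the weights introduced below. A term is $O(N^{-\infty})$ if its norm is $\lesssim N^{-M}$ for every fixed $M$. Assumptions (A1) and (A2) are in force in Sections 2–6.

## 2. Euler Approximation

Let $h=T/N$, $t_j=jh$ and $I_N=\{0,\dots,N-1\}$. Discrete controls are identified with piecewise constant functions, and discrete states with piecewise linear functions. The discrete problem is

$$
\text{(OQ)}_N\qquad
\begin{aligned}
\min\ &\tfrac12x_N^{\mathsf T}Qx_N+w_T^{\mathsf T}x_N+h\sum_{j\in I_N}\big[\tfrac12x_j^{\mathsf T}Wx_j+w(t_j)^{\mathsf T}x_j+r(t_j)^{\mathsf T}u_j\big]\\
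\text{s.t. }\ &x_{j+1}=x_j+h(Ax_j+Bu_j),\quad u_j\in U\quad(j\in I_N),\\
&x_0=x^0,\qquad Ex_j\le d\quad(0\le j\le N).
\end{aligned}
$$

Let $x[u]$ and $F(u)$ be the state and the cost belonging to $u$, and let $x_j[u]$ and $F_N(u)$ be their discrete counterparts. If $\bar u$ denotes the cellwise mean of $u$, then uniformly in $u\in\mathcal U$

$$
\max_{|t-t_j|\le h}\big|x[u](t)-x_j[\bar u]\big|+|F(u)-F_N(\bar u)|\lesssim h. \tag{2.1}
$$

For $u=\bar u$ this is the standard estimate (compare [1, Lemmas 3.2, 3.3]). The general case follows by integration by parts, since $\int_0^t(u-\bar u)=O(h)$.

By (A2) and (2.1), the control $\bar u^\circ$ satisfies the discrete state constraints with a margin independent of $N$, for large $N$. Hence $\text{(OQ)}_N$ is solvable. Let $(x_h^*,u_h^*)$ be any solution, with values $x_j,u_j$. We collect the $k$ inequalities expressing $u_j\in U$ and $Ex_j\le d$ in the form

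$$s_j:=b-H_uu_j-H_xx_j\ge0. \tag{2.2}$$

There are multipliers $\lambda_j\in\mathbb R^n$ and $\mu_j\in\mathbb R^k$ with

$$
\begin{aligned}
&(\lambda_j-\lambda_{j+1})/h=A^{\mathsf T}\lambda_{j+1}+Wx_j+w(t_j)+H_x^{\mathsf T}\mu_j,\\
&r(t_j)+B^{\mathsf T}\lambda_{j+1}+H_u^{\mathsf T}\mu_j=0,\qquad \mu_j\ge0,\qquad s_j^{\mathsf T}\mu_j=0
\end{aligned}\tag{2.3}
$$

for $j\in I_N$. Moreover $\lambda_N=Qx_N+w_T+E^{\mathsf T}\bar\mu$, where $\bar\mu\ge0$ belongs to the constraint $Ex_N\le d$.

**Lemma 2.1.** *The multipliers can be chosen such that*

$$|x_j|+|u_j|+|s_j|+|\lambda_j|\lesssim1,\qquad|\mu_j|\lesssim N. \tag{2.4}$$

*Proof.* The primal variables are bounded because $U$ is compact. Let $\mu_j^x$ be the part of $\mu_j$ belonging to the state constraints. The solution minimizes the Lagrangian in which only these constraints are dualized. Comparison with $\bar u^\circ$ gives

$$h\sum_j|\mu^x_j|+|\bar\mu|\lesssim F_N(\bar u^\circ)-F_N(u_h^*)\lesssim1 .$$

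Gronwall's inequality now bounds $\lambda_j$. By Carathéodory's theorem, the remaining part of $\mu_j$ can be supported on linearly independent active rows of $H_u$. It is then bounded by (2.3). ∎

## 3. Error Estimates for Optimal Values and Outputs

Define

$$(Se)(t)=W^{1/2}\int_0^t\exp((t-\tau)A)Be(\tau)\,d\tau,\qquad(\mathcal Je)(t)=\int_0^te(\tau)\,d\tau .$$

**Lemma 3.1.** *For all $e\in L^2$ we have $\|\mathcal J^qe\|_2\lesssim\|Se\|_2$.*

*Proof.* The rational matrix $z^{-q}G^+(z)$ is proper. It is therefore the transfer function of a linear system, whose input-output map is bounded on $L^2(0,T)$. Since $z^{-q}G^+G=z^{-q}I$, this map sends $Se$ to $\mathcal J^qe$. ∎

*Remark.* In particular $S$ is injective and $F$ is strictly convex. If (A1) fails, there is a nonzero polynomial vector $p$ with $Gp=0$, which we may take divisible by $\det(zI-A)$. Then $F$ is affine in the direction $p(d/dt)\chi$ for every $\chi\in C_c^\infty(0,T)$. Thus (A1) is equivalent to strict convexity of $F$ on $L^2$.

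**Theorem 3.2.** *We have $|F_N(u_h^*)-F(u^*)|\lesssim h$ and*

$$\|S(u_h^*-u^*)\|_2^2\lesssim h. \tag{3.1}$$

*Without state constraints,*

$$\|S(u_h^*-u^*)\|_2^2\lesssim h\,\|u_h^*-u^*\|_1. \tag{3.2}$$

*Proof.* Let $c$ be a large constant. By (A2) and (2.1), $(1-ch)\bar u^*+ch\,\bar u^\circ$ is feasible for $\text{(OQ)}_N$, and $\tilde u=(1-ch)u_h^*+ch\,u^\circ$ is feasible for (OQ). Hence

$$F(u^*)\le F(\tilde u)\le F_N(u_h^*)+O(h)\le F(u^*)+O(h).$$

Optimality of $u^*$ gives $F(\tilde u)-F(u^*)\ge\frac12\|S(\tilde u-u^*)\|_2^2$, and (3.1) follows.

Now suppose there are no state constraints. Let $\sigma[u]$ be the gradient of $F$, and put $\sigma_h=r(t_j)+B^{\mathsf T}\lambda_{j+1}$ on $[t_j,t_{j+1})$. Gronwall's inequality for the adjoint equation gives $\|\sigma_h-\sigma[u_h^*]\|_\infty\lesssim h$. With $e=u_h^*-u^*$, the two minimum principles give $\int\sigma[u^*]^{\mathsf T}e\ge0\ge\int\sigma_h^{\mathsf T}e$. Therefore

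$$\|Se\|_2^2\le\int_0^T(\sigma[u_h^*]-\sigma[u^*])^{\mathsf T}e\le\int_0^T(\sigma[u_h^*]-\sigma_h)^{\mathsf T}e\lesssim h\|e\|_1 .\qquad∎$$

These estimates control only a $q$-fold integral of the error. To estimate the error itself we must exclude oscillations of $u_h^*$.

## 4. Weighted Optimality Conditions

### 4.1. Fourier multipliers

For a sequence $a$ on $\mathbb Z$ let $\hat a(\theta)=\sum_ja_je^{-\mathrm ij\theta}$. For a $2\pi$-periodic matrix function $\Phi$, let $\Phi(D)a$ be the sequence with transform $\Phi\hat a$. It is the convolution of $a$ with a kernel $\check\Phi$.

**Lemma 4.1.** *Fix an integer $\ell\ge0$. If $R\ge1$ and $\|\Phi^{(l)}(\theta)\|\le(|\theta|+1/R)^{-l}$ for $|\theta|\le\pi$ and $0\le l\le\ell+2$, then*

$$\|\check\Phi_j\|\lesssim(1+|j|)^{-1}(1+|j|/R)^{-\ell}. \tag{4.1}$$

*Proof.* A smooth dyadic partition splits $\Phi$ into pieces on which $|\theta|+1/R$ is comparable to $2^{-i}$, where $1\le2^i\le R$. By integration by parts, the kernel of such a piece is $\lesssim2^{-i}(1+2^{-i}|j|)^{-\ell-2}$. Summing over $i$ gives (4.1). ∎

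Fix an even function $\varphi\in C_c^\infty(-2,2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. For $R\ge1$ put $\varphi_R(\theta)=\varphi(R\theta)$ on $[-\pi,\pi]$. Then $\varphi_R(D)a$ is the restriction to $\mathbb Z$ of the smooth function

$$t\mapsto\sum_iR^{-1}\check\varphi\big((t-i)/R\big)\,a_i, \tag{4.2}$$

where the Schwartz function $\check\varphi$ is the inverse Fourier transform of $\varphi$ on $\mathbb R$.

For a large constant $c_0\ge\pi$, depending only on the data, let

$$\Sigma=\{\theta\in\mathbb C:\ \operatorname{dist}(\operatorname{Re}\theta,2\pi\mathbb Z)>c_0\max(h,|\operatorname{Im}\theta|)\}.$$

If $\Phi$ is periodic, holomorphic and bounded by $1$ on $\Sigma$, Cauchy's estimates give

$$\|\Phi^{(l)}(\theta)\|\lesssim|\theta|^{-l}\qquad\text{for real }\theta\text{ with }2c_0h\le|\theta|\le\pi . \tag{4.3}$$

Consequently, if $1/R\ge2c_0h$, the kernel of $(1-\varphi_R)\Phi$ satisfies (4.1) for every fixed $\ell$.

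### 4.2. A uniformly bounded projection

Put $\zeta=\zeta(\theta)=(e^{\mathrm i\theta}-1)/h$ and $\Phi^\sharp(\theta)=\Phi(-\theta)^{\mathsf T}$. In the rest of this section $G$ and $G^+$ are evaluated at $\zeta(\theta)$. For weights $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_k)$ with $\omega_\iota>0$, define

$$H=H_u+H_x(\zeta I-A)^{-1}B,\qquad Z=\begin{pmatrix}\Omega H\\G\end{pmatrix},\qquad P=Z(Z^\sharp Z)^{-1}Z^\sharp=\begin{pmatrix}\Pi&P_{12}\\P_{21}&P_{22}\end{pmatrix},$$

where $\Pi$ is a $k\times k$ block. For real $\theta$, the matrix $Z^\sharp$ is the conjugate transpose of $Z$ and $P$ is an orthogonal projection. Hence, wherever it is defined,

$$\Pi(\theta)=\Pi(\theta)^*,\qquad0\le\Pi(\theta)\le I\qquad(\theta\text{ real}). \tag{4.4}$$

**Lemma 4.2.** *There are constants $c_0,k_0$ with the following property. For all $N$ and $\Omega$ there is a set $\Lambda$ of at most $k_0$ positive numbers such that $Z^\sharp Z$ is invertible, $P$ is holomorphic, and $\|P\|\lesssim1$ on $\Sigma\cup\mathcal A$, where*

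$$\mathcal A=\{\theta\in\mathbb C:\ c_0h<|\theta|<1,\ \ |\theta|\notin[\vartheta/c_0,c_0\vartheta]\text{ for all }\vartheta\in\Lambda\}.$$

*Proof.* Let $\xi=2\sin(\theta/2)/h$, so that $\zeta(\pm\theta)=\pm\mathrm ie^{\pm\mathrm i\theta/2}\xi$. On $\Sigma\cup\mathcal A$ the numbers $|\zeta(\pm\theta)|$ and $|\xi|$ are comparable, and they exceed a fixed multiple of $c_0$.

Each $m\times m$ minor $Z_{\mathcal I}$ of $Z$ is a product of weights times a real rational function of $\zeta$ which does not depend on $N$ or $\Omega$. By (A1), not all minors vanish identically. Expanding the nonzero ones at infinity, we find $a_{\mathcal I}>0$ and fixed integers $n_{\mathcal I}$ with

$$Z_{\mathcal I}(\theta)Z_{\mathcal I}(-\theta)=a_{\mathcal I}\xi^{2n_{\mathcal I}}\big(1+O(1/c_0)\big),\qquad|Z_{\mathcal I}(\pm\theta)|^2\lesssim a_{\mathcal I}|\xi|^{2n_{\mathcal I}} .$$

Put $\mathcal M=\sum a_{\mathcal I}|\xi|^{2n_{\mathcal I}}$. We claim that $|\sum a_{\mathcal I}\xi^{2n_{\mathcal I}}|\ge\mathcal M/2$ if $c_0$ is large.

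On $\Sigma$ this holds because $\arg\xi^2=O(1/c_0)$. For $\mathcal A$, collect the terms with equal exponents. Any two of the resulting monomials have equal modulus for exactly one value of $h|\xi|$. Let $\Lambda$ be the set of these values. Since $|\theta|/2\le h|\xi|\le2|\theta|$ for $|\theta|<1$, at each point of $\mathcal A$ one monomial exceeds every other by a factor of at least $c_0^2/4$. This proves the claim.

By the Cauchy–Binet formula,

$$|\det Z^\sharp Z|=\Big|\sum_{\mathcal I}Z_{\mathcal I}(\theta)Z_{\mathcal I}(-\theta)\Big|\ge\mathcal M/4 .$$

With unit vectors $e_i$, the number $P_{ij}\det Z^\sharp Z$ is the derivative at $t=0$ of $\det\big(Z^\sharp(I+te_je_i^{\mathsf T})Z\big)$. By Cauchy–Binet again, it is a sum of boundedly many terms $\pm Z_{\mathcal I}(\theta)Z_{\mathcal I'}(-\theta)$. Each of these is $\lesssim\mathcal M$. ∎

### 4.3. Representation of the solution

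Extend $x_j,u_j,s_j,\mu_j$ and $\lambda_j^+=\lambda_{j+1}$ by zero outside $I_N$. Put

$$v=\Omega s+\Omega^{-1}\mu ,$$

and let $\operatorname{dist}(j)$ be the distance of $j$ from $\mathbb Z\setminus I_N$.

**Lemma 4.3.** *Fix $\varepsilon,M_0>0$ and assume*

$$N^{-M_0}\le\omega_\iota\le N^{M_0}\qquad(1\le\iota\le k). \tag{4.5}$$

*Put $\Theta=-G^+P_{21}$, so that $\|\Theta\|\lesssim N^q$ on $\Sigma$. If $R\ge1$, then at all $j$ with $\operatorname{dist}(j)\ge RN^\varepsilon$*

$$(1-\varphi_R)(D)\,\Omega s=\big((1-\varphi_R)\Pi\big)(D)\,v+O(N^{-\infty}), \tag{4.6}$$

$$(1-\varphi_R)(D)\,u=\big((1-\varphi_R)\Theta\big)(D)\,v+O(N^{-\infty}). \tag{4.7}$$

*Proof.* The state equation, (2.2) and (2.3) give

$$
\begin{aligned}
(\zeta I-A)\hat x&=B\hat u+\hat\psi^1,&(\zeta I-A)^\sharp\hat\lambda^+&=W\hat x+H_x^{\mathsf T}\hat\mu+\hat\psi^2,\\
B^{\mathsf T}\hat\lambda^++H_u^{\mathsf T}\hat\mu&=\hat\psi^3,&\hat s+H_u\hat u+H_x\hat x&=\hat\psi^4 .
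\end{aligned}
$$

The sequence $\psi=(\psi^1,\dots,\psi^4)$ has finite support and is $\lesssim N$. It equals $(0,w(t_j),-r(t_j),b)$ for $1\le j\le N-2$.

Let $\Psi$ stand for various periodic holomorphic functions on $\Sigma$ that are bounded by a fixed power of $N$. Eliminating $\hat x$ and $\hat\lambda^+$ yields

$$\hat s=-H\hat u+\Psi\hat\psi,\qquad G^\sharp G\hat u+H^\sharp\hat\mu=\Psi\hat\psi .$$

Inserting $\mu=\Omega v-\Omega^2s$, we obtain $Z^\sharp Z\hat u=-H^\sharp\Omega\hat v+\Psi\hat\psi$. By Lemma 4.2, the matrix $(Z^\sharp Z)^{-1}=G^+P_{22}(G^+)^\sharp$ has norm $\lesssim N^{2q}$. Hence

$$\hat u=\Theta\hat v+\Psi\hat\psi,\qquad\Omega\hat s=\Pi\hat v+\Psi\hat\psi .$$

It remains to estimate $((1-\varphi_R)\Psi)(D)\psi$ at $j$. We have $1/R\ge N^{\varepsilon-1}\ge2c_0h$, so the kernel satisfies (4.1) up to a factor $N^c$ with $c$ independent of $\ell$. All its moments vanish, because the symbol vanishes near $0$.

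We may therefore subtract from $\psi$ the Taylor polynomial $p$ of degree $L-1$, at $j$, of the function $t\mapsto(0,w(ht),-r(ht),b)$. For every fixed $L$,

$$|\psi_i-p(i)|\lesssim N\big(|i-j|/(RN^\varepsilon)\big)^L\qquad(i\in\mathbb Z).$$

For $1\le i\le N-2$ this is Taylor's theorem. For all other $i$ it follows from $|i-j|\ge RN^\varepsilon/2$. Taking $\ell=L+2$, we see that the convolution at $j$ is $\lesssim N^{c+2-\varepsilon L}$. Since $L$ is arbitrary, the lemma follows. ∎

## 5. Structure of the Discrete Controls

For an interval $J$ of integers define

$$\Gamma(J)=\Big(\sum_{j\in J}s_j\Big)^{\mathsf T}\Big(\sum_{j\in J}\mu_j\Big).$$

This number increases with $J$ and vanishes for single points. It is positive exactly when some constraint has a positive slack at one point of $J$ and a positive multiplier at another. We write $J(j,\rho)=[j-\rho,j+\rho]\cap\mathbb Z$.

### 5.1. Changes of the active set on one scale

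Fix $\delta,\eta\in(0,1]$, $M_0>0$ and an integer $\ell\ge2$. For a given integer $\rho\ge1$ put

$$\|a\|_{(j)}=\frac1\rho\sum_i\big(1+|i-j|/\rho\big)^{-\ell}|a_i| .$$

The intervals $[iK\rho,(i+1)K\rho)$, $i\in\mathbb Z$, are called *$K$-blocks*. A set is *$K$-sparse* if its intersection with each $K$-block can be covered by at most $K^{\eta/2}$ intervals of length $\rho$. The next lemma says that changes of comparable size form a sparse set.

**Lemma 5.1.** *There is $\varepsilon_0>0$ such that the following holds for large $N$. Let $\rho\le N^{1-\delta/2}$ and $\gamma\ge N^{-M_0}$, and let $\Omega$ satisfy (4.5). Suppose that all points $j$ of a set $Y\subset I_N$ satisfy*

$$\operatorname{dist}(j)\ge\rho N^{\delta/4},\qquad\Gamma(J(j,\rho))\ge\gamma^2\rho^2,\qquad\|v\|_{(j)}\le\gamma(\log N)^{M_0}. \tag{5.1}$$

*Then $Y$ is the union of a $K'$-sparse and a $K''$-sparse set, where $K',K''\in[N^{\varepsilon_0},N^{\delta/4}]$ are powers of two.*

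*Proof.* In this proof we write $s,\mu,v$ for $\Omega s/\gamma$, $\Omega^{-1}\mu/\gamma$, $v/\gamma$. Then $v=s+\mu$, condition (5.1) holds with $\gamma=1$, and (4.6) holds with $s$ in place of $\Omega s$.

We use the scales $K_i=K_0^{\kappa^i}$, $0\le i\le5$, where $\kappa$ is a sufficiently large integer depending only on $\ell$ and $\eta$. Exponents denoted by $c$ depend only on $\ell$, and not on $\kappa$.

*Step 1: A gap in the frequencies.* Let $\varepsilon_0=\frac14\delta\kappa^{-6k_0-6}$, and let $K_*\in[N^{\varepsilon_0},2N^{\varepsilon_0}]$ be a power of two. Consider the candidates $K_0=K_*^{\kappa^{6i}}$, $0\le i\le k_0$. For each of them $K_5\le N^{\delta/4}$, so the annulus

$$1/(K_5\rho)<|\theta|<1/(K_0\rho)$$

lies in $\{c_0h<|\theta|<1\}$. These $k_0+1$ annuli are separated by ratios tending to infinity with $N$. One of them therefore lies in the set $\mathcal A$ of Lemma 4.2, and we choose that one. Note that every fixed power of $\log N$ is $\lesssim K_0$.

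Split the Laurent series of $\Pi$ in this annulus as $\Pi_++\Pi_-$, where $\Pi_-$ contains the negative powers. Cauchy's estimates give

$$\|\Pi_+(\theta)\|\lesssim1\ \text{ for }|\theta|\le\frac1{2K_0\rho},\qquad\|\Pi_-(\theta)\|\lesssim\frac1{K_5\rho|\theta|}\ \text{ for }|\theta|\ge\frac2{K_5\rho}. \tag{5.2}$$

Put $R=K_4\rho$. Define a smooth periodic symbol by $\Phi=\Pi_+$ for $|\theta|\le1/R$ and $\Phi=\Pi-\varphi_R\Pi_-$ for $1/R\le|\theta|\le\pi$. It inherits the symmetry $\Phi(-\theta)=\overline{\Phi(\theta)}$ from $\Pi$, so its kernel is real.

For $|\theta|\ge2/R$ we have $\Phi=\Pi$. For $|\theta|\le1/(4K_0\rho)$ we have $\Phi=\Pi_++(1-\varphi_R)\Pi_-$, and hence

$$\|\Phi^{(l)}(\theta)\|\lesssim(K_0\rho)^l+(K_4/K_5)R^l\lesssim(K_0\rho)^l\qquad(l\le2\ell+2).$$

For larger $|\theta|$ we use (4.3). Lemma 4.1 with radius $K_0\rho$ now gives

$$\|\check\Phi_i\|\lesssim K_0^{2\ell}(1+|i|)^{-1}(1+|i|/\rho)^{-2\ell}. \tag{5.3}$$

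A shift by $i$ changes $\|\cdot\|_{(j)}$ by a factor of at most $(1+|i|/\rho)^\ell$. Therefore

$$\|\Phi(D)a\|_{(j)}\lesssim K_0^c\|a\|_{(j)} . \tag{5.4}$$

Let $\theta_0=1/(K_5^{1/2}\rho)$. By (5.2), $\Phi(\theta)$ is within $O(K_0K_5^{-1/2})$ of $\Pi(\theta)$ if $\theta_0\le|\theta|\le2/R$, and of $\Pi(\theta_0)$ if $|\theta|\le\theta_0$. For real finitely supported $z$, Parseval's identity and (4.4) thus give

$$-\langle\Phi(D)z,\,z-\Phi(D)z\rangle\lesssim K_0K_5^{-1/2}\int_{|\theta|\le2/R}|\hat z|^2\lesssim K_5^{-1/2}\rho^{-1}\Big(\sum_i|z_i|\Big)^2, \tag{5.5}$$

where $\langle\cdot,\cdot\rangle$ is the inner product of square summable sequences.

*Step 2: The remainder is nearly constant around most points of $Y$.* Put $g=s-\Phi(D)v$. Since $0\le s\le v$, (5.4) gives $\|g\|_{(j)}\lesssim K_0^c$ for $j\in Y$.

We have $\Phi=\Pi$ on the support of $1-\varphi_{R/2}$. Points within distance $R$ of $Y$ satisfy $\operatorname{dist}\ge K_5\rho-R\ge RN^{\varepsilon_0}/2$. At these points (4.6) yields

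$$g=\varphi_{R/2}(D)g+O(N^{-\infty}).$$

Let $L=2\ell+2$. Within distance $R$ of $j\in Y$, the $L$-th derivative of the extension (4.2) of $\varphi_{R/2}(D)g$ is

$$\lesssim R^{-L-1}\sum_i(1+|i-j|/R)^{-\ell}|g_i|\le R^{-L}K_4^{\ell-1}\|g\|_{(j)}\lesssim R^{-L}K_4^\ell .$$

Consider a $K_3$-block that meets $Y$. Taylor's theorem provides a vector polynomial $p$ of degree less than $L$ such that, on this block and its two neighbours,

$$|g_i-p(i)|\lesssim(K_3/K_4)^LK_4^\ell\le K_4^{-1}.$$

Let $Y''$ consist of the points of $Y$ within distance $K_2\rho$ of a complex zero of a nonzero component of the polynomial of their block. In each $K_3$-block, $Y''$ is covered by $\lesssim K_2$ intervals of length $\rho$. Thus $Y''$ is $K_3$-sparse for large $\kappa$.

Let $j\in Y'=Y\setminus Y''$. Factorization gives $p_\iota(i)=p_\iota(j)(1+O(K_1/K_2))$ for $|i-j|\le2K_1\rho$. Averaging over $J(j,\rho)$ then shows $|p(j)|\lesssim\|g\|_{(j)}+1\lesssim K_0^c$. Consequently

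$$|g_i-g_{i'}|\lesssim K_0^cK_1/K_2\le K_1^{-\ell}\qquad\big(i,i'\in J(j,2K_1\rho),\ j\in Y'\big). \tag{5.6}$$

*Step 3: An energy estimate.* Let $j_1<\dots<j_\nu$ be points of $Y'$ in one $K_1$-block, with mutual distances greater than $2\rho$. We show that $\nu\lesssim K_0^c$. For large $\kappa$ this makes $Y'$ a $K_1$-sparse set and completes the proof.

Let $\chi^1$ rise linearly from $0$ to $1$ on $[j_1-2\rho,j_1-\rho]$, and let $\chi^2$ do so on $[j_\nu+\rho,j_\nu+2\rho]$. Both are constant to the left and right of these intervals. Put $\chi=\chi^1-\chi^2$.

For an integer $1\le\tau\le2\rho$ let $(\Delta a)_i=a_{i+\tau}-a_i$ and $z=\chi\Delta v$. Then

$$\chi\Delta s=\Phi(D)z+e,\qquad\chi\Delta\mu=z-\Phi(D)z-e,$$

where

$$e_i=\chi_i(\Delta g)_i+\sum_{i'}(\chi_i-\chi_{i'})\check\Phi_{i-i'}(\Delta v)_{i'} .$$

Complementarity gives

$$
\begin{aligned}
\Gamma_\tau&:=\sum_i\chi_i^2\big(s_i^{\mathsf T}\mu_{i+\tau}+s_{i+\tau}^{\mathsf T}\mu_i\big)=-\langle\chi\Delta s,\chi\Delta\mu\rangle\\
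&=-\langle\Phi(D)z,z-\Phi(D)z\rangle-\langle e,z-2\Phi(D)z\rangle+\langle e,e\rangle .
\end{aligned}\tag{5.7}
$$

For $j\in Y$ we have $\|z\|_{(j)}\le\|\Delta v\|_{(j)}\lesssim K_0$. Hence $\sum|z_i|\lesssim K_0K_1^\ell\rho$, and by (5.5) the first term in the last line of (5.7) is $\lesssim\rho$.

Next we estimate $e$. We have $|\chi^1_i-\chi^1_{i'}|\le|i-i'|/\rho$. If this difference is nonzero, both $|i-j_1|$ and $|i'-j_1|$ are at most $|i-i'|+2\rho$, so that

$$(1+|i-i'|/\rho)^{-2\ell}\lesssim(1+|i-j_1|/\rho)^{-\ell}(1+|i'-j_1|/\rho)^{-\ell}.$$

The same holds for $\chi^2$ and $j_\nu$. Using (5.3) for the sum in $e_i$ and (5.6) for the term $\chi\Delta g$, we get

$$|e_i|\lesssim K_0^c\Big[(1+|i-j_1|/\rho)^{-\ell}+(1+|i-j_\nu|/\rho)^{-\ell}\Big].$$

Thus $\langle e,e\rangle\lesssim K_0^c\rho$. By (5.4) at $j_1$ and $j_\nu$, also $|\langle e,z-2\Phi(D)z\rangle|\lesssim K_0^c\rho$. Hence $\Gamma_\tau\lesssim K_0^c\rho$.

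The intervals $J(j_l,\rho)$ are disjoint, and $\chi=1$ on them. All summands in the definition of $\Gamma_\tau$ are nonnegative. Therefore

$$\nu\rho^2\le\sum_{l=1}^\nu\Gamma(J(j_l,\rho))\le\sum_{\tau=1}^{2\rho}\Gamma_\tau\lesssim K_0^c\rho^2 .\qquad∎$$

### 5.2. The number of changes

**Theorem 5.2.** *Fix $M>0$ and $\delta\in(0,1]$. For large $N$, every family of disjoint intervals $J\subset I_N$ with $\Gamma(J)>N^{-M}$ has at most $N^\delta$ members.*

*Proof.* Suppose that the set $X$ of left endpoints of such a family has $|X|>N^\delta$ elements. We construct a large subset of $X$ to which Lemma 5.1 applies.

Put $\nu(j,\rho)=|X\cap J(j,\rho)|$. If $\nu(j,\rho)\ge2$, then $J(j,\rho)$ contains a member of the family, so $\Gamma(J(j,\rho))>N^{-M}$.

By a *radius* we mean a power of two in $[1,2N)$. The sum of $1/\nu(j,\rho)$ over the points of $X$ in an interval of length $\rho$ is at most $1$. For radii $\rho\le\rho'$ it follows that

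$$\sum_{j\in X}\frac{\nu(j,\rho')}{\nu(j,\rho)}=\sum_{j'\in X}\ \sum_{j\in X\cap J(j',\rho')}\frac1{\nu(j,\rho)}\lesssim\frac{\rho'}\rho|X| .$$

There are $\lesssim(\log N)^2$ pairs of radii. By Markov's inequality, at least half of the points $j\in X$ satisfy

$$\nu(j,\rho')\le(\log N)^3\,\frac{\rho'}\rho\,\nu(j,\rho)\qquad\text{for all radii }\rho\le\rho'. \tag{5.8}$$

For such a point define

$$\alpha_\iota(j,\rho)=N^{-M-4}+\sum_{i\in J(j,\rho)}s_{i,\iota},\qquad\beta_\iota(j,\rho)=N^{-M-4}+\sum_{i\in J(j,\rho)}\mu_{i,\iota},$$

and $\mathfrak m(j,\rho)=\rho\prod_\iota\alpha_\iota(j,\rho)\beta_\iota(j,\rho)$. By (2.4), all $\alpha_\iota,\beta_\iota$ are $\lesssim N^2$. Hence

$$\sum_\iota\alpha_\iota(j,\rho)\beta_\iota(j,\rho)\le2\Gamma(J(j,\rho))\qquad\text{if }\nu(j,\rho)\ge2. \tag{5.9}$$

Moreover, there is $\eta\in(0,1]$, depending only on $k,M,\delta$, such that any two values of $\mathfrak m^\eta$ have ratio at most $N^{\delta/8}$.

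Among the radii with $\nu(j,\rho)\ge2$, choose $\rho=\rho(j)$ to minimize $\nu(j,\rho)\,\mathfrak m(j,\rho)^{-\eta}$. By (5.8), the smallest of these radii has $\nu\le2(\log N)^3$. The chosen radius therefore has $\nu(j,\rho)\le N^{\delta/4}$. The largest radius has $\nu=|X|$, so (5.8) also gives $\rho\le N^{1-\delta/2}$.

For every radius $K\rho\ge\rho$, minimality and (5.8) imply

$$K^\eta\le\Big(\frac{\mathfrak m(j,K\rho)}{\mathfrak m(j,\rho)}\Big)^\eta\le\frac{\nu(j,K\rho)}{\nu(j,\rho)}\le(\log N)^3K. \tag{5.10}$$

All factors of $\mathfrak m$ are nondecreasing in $\rho$. Thus each $\alpha_\iota$ and $\beta_\iota$ grows by a factor of at most $((\log N)^3K)^{1/\eta}$ from $\rho$ to $K\rho$. This remains true for all larger powers of two $K$, since the sums no longer change.

By the pigeonhole principle there is a set $Y_0$ of such points with $|Y_0|\gtrsim|X|(\log N)^{-2k-2}$ on which $\rho(j)=\rho$ is constant and

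$$\nu(j,\rho)\in[\nu_0,2\nu_0),\qquad\alpha_\iota(j,\rho)\in[\alpha_\iota,2\alpha_\iota),\qquad\beta_\iota(j,\rho)\in[\beta_\iota,2\beta_\iota),$$

with numbers $\nu_0,\alpha_\iota,\beta_\iota$ independent of $j$. Choose $\Omega$, $\gamma$ and $\ell$ by

$$\omega_\iota=(\beta_\iota/\alpha_\iota)^{1/2},\qquad2\gamma^2\rho^2=\sum_\iota\alpha_\iota\beta_\iota,\qquad\ell=\lceil1/\eta\rceil+1 .$$

For $j\in Y_0$, (5.9) gives $\Gamma(J(j,\rho))\ge\gamma^2\rho^2$. Furthermore

$$\sum_{i\in J(j,K\rho)}|v_i|\lesssim\big((\log N)^3K\big)^{1/\eta}\gamma\rho\qquad(K=1,2,4,\dots),$$

so that $\|v\|_{(j)}\lesssim\gamma(\log N)^{3/\eta}$. Hence Lemma 5.1 applies, with a fixed $M_0$, to

$$Y=\{j\in Y_0:\operatorname{dist}(j)\ge\rho N^{\delta/4}\}.$$

An interval of length $\rho$ that meets $Y_0$ contains at most $2\nu_0$ points of $X$. In particular $|Y_0\setminus Y|\lesssim N^{\delta/4}\nu_0\le N^{\delta/2}$.

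Let $K\in\{K',K''\}$. By (5.10), a $K$-block meeting $Y$ contains, together with its two neighbours, at least $K^\eta\nu_0$ points of $X$. There are thus at most $3|X|/(K^\eta\nu_0)$ such blocks. A $K$-sparse subset of $Y$ therefore has at most $6K^{-\eta/2}|X|$ elements. Altogether

$$|X|(\log N)^{-2k-2}\lesssim N^{\delta/2}+N^{-\varepsilon_0\eta/2}|X| .$$

For large $N$ this contradicts $|X|>N^\delta$. ∎

### 5.3. Piecewise polynomial structure

**Theorem 5.3.** *Let (A1), (A2) hold, and fix $\varepsilon>0$ and $M\ge1$. There is an integer $L$ such that, for large $N$ and every solution of $\text{(OQ)}_N$, the set $I_N$ splits into $\lesssim N^\varepsilon$ intervals $J$ with vector polynomials $p_J$ of degree less than $L$ satisfying*

$$|u_j-p_J(j)|\lesssim N^{-M}\qquad(j\in J).$$

*In particular, $\mathrm V_0^Tu_h^*\lesssim h^{-\varepsilon}$.*

*Proof.* We may assume $\varepsilon<1$. Let $M_1=M+q+2$. Starting from the left, divide $I_N$ into maximal intervals $J$ with $\Gamma(J)\le N^{-4M_1}$. Each of them, except the last, violates this inequality when the next index is added. The enlarged intervals with even numbers are disjoint, and so are those with odd numbers. By Theorem 5.2 there are $\lesssim N^\varepsilon$ intervals.

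Fix one of them, $J$. For each $\iota$, one of the sums $\sum_Js_{j,\iota}$ and $\sum_J\mu_{j,\iota}$ is at most $N^{-2M_1}$. Put $\omega_\iota=N^{M_1}$ if the first one is, and $\omega_\iota=N^{-M_1}$ otherwise. By (2.4),

$$|v_j|\lesssim N^{1-M_1}\quad(j\in J),\qquad|v_j|\lesssim N^{1+M_1}\quad(j\in I_N).$$

Let $R\ge1$, and let $j$ have distance at least $RN^\varepsilon$ from $\mathbb Z\setminus J$. The kernel on the right of (4.7) satisfies (4.1) for every $\ell$, up to a factor $N^q$. The indices in $J$ therefore contribute $\lesssim N^{q+1-M_1}\log N$, and the others contribute $O(N^{-\infty})$. Thus

$$|u_j-(\varphi_R(D)u)_j|\lesssim N^{-M}.$$

Since $u$ is bounded, the extension (4.2) of $\varphi_R(D)u$ has $L$-th derivative $\lesssim R^{-L}$. Choose $L\ge M/\varepsilon$. On any interval of length $RN^{-\varepsilon}$, this extension differs from a Taylor polynomial by $\lesssim N^{-M}$.

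For $R=1,2,4,\dots$, the indices whose distance from $\mathbb Z\setminus J$ lies in $[RN^\varepsilon,2RN^\varepsilon)$ split into $\lesssim N^{2\varepsilon}$ such intervals. The remaining $\lesssim N^\varepsilon$ indices of $J$ are taken as single points. In total we obtain $\lesssim N^{3\varepsilon}\log N$ intervals. Replacing $\varepsilon$ by $\varepsilon/4$ proves the first assertion.

Each component of the bounded sequence $(p_J(j))_{j\in J}$ consists of at most $L$ monotone parts. Its variation is therefore $\lesssim1$, which gives the bound on $\mathrm V_0^Tu_h^*$. ∎

## 6. Error Estimates for the Controls

We compare solutions on two consecutive grids, so that no regularity of $u^*$ is needed.

**Lemma 6.1.** *Fix $\varepsilon>0$. If $e=u_h^*-u_{h/2}^*$ is the difference of any optimal controls of $\text{(OQ)}_N$ and $\text{(OQ)}_{2N}$, then*

$$\|e\|_1\lesssim h^{-\varepsilon}\Big(h+\|Se\|_2^{2/(2q+1)}\Big).$$

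*Proof.* Apply Theorem 5.3 with $M=1$ on both grids. Split the intervals with fewer than $L$ indices into single points, with constant polynomials. On the other intervals, Lagrange interpolation at $L$ nearly equidistant indices shows that the polynomial is $\lesssim1$ on the whole corresponding time interval. Its variation there is then $\lesssim1$, so its $L^1$-distance from the piecewise constant control is $\lesssim h$.

The common refinement of the two partitions consists of $\lesssim h^{-\varepsilon}$ time intervals $J$. On each of them there is a polynomial $p$ of degree less than $L$ with

$$\|p\|_{L^\infty(J)}\lesssim1,\qquad\|e-p\|_{L^1(J)}\lesssim h .$$

Suppose $a=\|p\|_{L^1(J)}>0$. Multiply $p/\|p\|_{L^\infty(J)}$ by a fixed nonnegative bump function, rescaled to have compact support in the interior of $J$, and call the product $\chi$. Equivalence of norms on polynomials gives

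$$\int_Jp^{\mathsf T}\chi\gtrsim a,\qquad\|\chi\|_\infty\lesssim1,\qquad\|\chi^{(q)}\|_2\lesssim|J|^{1/2-q}.$$

Integrate $\int e^{\mathsf T}\chi$ by parts $q$ times. Lemma 3.1 and the inequality $a\lesssim|J|$ yield

$$a\lesssim h+|J|^{1/2-q}\|\mathcal J^qe\|_2\lesssim h+a^{1/2-q}\|Se\|_2 .$$

Hence $a\lesssim h+\|Se\|_2^{2/(2q+1)}$. Summation over $J$ proves the lemma. ∎

**Theorem 6.2.** *Let (A1), (A2) hold, let $q$ be the order of (OQ), and let $\varepsilon>0$. There is a constant $c_\varepsilon$ such that, for large $N$, every solution of $\text{(OQ)}_N$ satisfies*

$$\|u_h^*-u^*\|_1+\|x_h^*-x^*\|_\infty\le c_\varepsilon h^{\frac1{2q+1}-\varepsilon}. \tag{6.1}$$

*If there are no state constraints, then*

$$\|u_h^*-u^*\|_1+\|x_h^*-x^*\|_\infty\le c_\varepsilon h^{\frac1{2q}-\varepsilon}. \tag{6.2}$$

*Proof.* By (2.1), $\|x_h^*-x^*\|_\infty\lesssim h+\|u_h^*-u^*\|_1$, so it suffices to estimate the controls. We may assume $\varepsilon<1/(2q+1)$. Suppose that, for some $\alpha\in[0,1/(2q)]$, all discrete solutions satisfy

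$$\|S(u_h^*-u^*)\|_2^2\lesssim h^{1+\alpha}. \tag{6.3}$$

Lemma 6.1 then gives

$$\|u_h^*-u_{h/2}^*\|_1\lesssim h^{\alpha'},\qquad\alpha'=\frac{1+\alpha}{2q+1}-\varepsilon>0 .$$

Thus $u_h^*,u_{h/2}^*,u_{h/4}^*,\dots$ is a Cauchy sequence in $L^1$. By (6.3) and the injectivity of $S$, its limit is $u^*$. Summing the geometric series gives $\|u_h^*-u^*\|_1\lesssim h^{\alpha'}$.

By (3.1), estimate (6.3) holds for $\alpha=0$. This proves (6.1).

Without state constraints, (3.2) shows that (6.3) also holds with $\alpha'$ in place of $\alpha$. The iterates of $\alpha\mapsto\alpha'$, started at $0$, increase to $\frac1{2q}-\frac{2q+1}{2q}\varepsilon$. After finitely many steps they exceed $\frac1{2q}-2\varepsilon$. Since $\varepsilon$ is arbitrary, (6.2) follows. ∎

*Remark.* Fuller's problem of minimizing $\int_0^T|y|^2$ subject to $\ddot y=u\in U$ has $q=2$, in any dimension and for any polytope $U$. On a finite horizon with free endpoint, its Euler controls therefore converge in $L^1$ with every order below $1/4$. This includes the triangular control sets studied in [10].

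## 7. Examples

In all examples $T=1$. We write $x_{j,i}$ for the $i$-th component of the discrete state $x_j$, and similarly for controls.

**Example 7.1 (The exponent $1/(2q)$ is optimal).** For $q\ge1$ consider

$$\min\int_0^1\tfrac12x_1^2+x_q+(t-1)u\,dt$$

subject to $\dot x_i=x_{i+1}$ for $i<q$, $\dot x_q=u$, $x(0)=0$ and $|u|\le1$. Assumption (A1) holds, and the order is $q$. The linear terms integrate to $[(t-1)x_q]_0^1=0$, so $u^*=0$.

For the discrete problem, summation by parts gives

$$F_N(u)=\frac h2\sum_{j\in I_N}x_{j,1}^2-h\int_0^1u\,dt .$$

Let $\tau$ be a multiple of $h$ with $\frac12h^{1/(2q)}\le\tau\le h^{1/(2q)}$. Take $u=1$ on $[1-\tau,1]$ and $u=0$ elsewhere. Then $F_N(u)\le\frac12\tau^{2q+1}-h\tau\le-\frac12h\tau$. Every discrete solution therefore satisfies

$$\|u_h^*-u^*\|_1\ge\int_0^1u_h^*\,dt=x_{N,q}\ge\tfrac14h^{1/(2q)} .$$

Thus the exponent $1/(2q)$ in (6.2) cannot be increased, either for the control or for the state.

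**Example 7.2 (Time-dependent matrices).** The problem

$$\min\ \tfrac12\int_0^1(tx_1+x_2)^2dt,\qquad\dot x_1=u,\quad\dot x_2=x_1-t(u+x_3),\quad\dot x_3=0,$$

with $x(0)=(0,0,1)$ and $|u|\le2$, belongs to the class considered in [1]. The output $y=tx_1+x_2$ satisfies $\ddot y=2u-1$ and $y(0)=\dot y(0)=0$. Hence the cost is strictly convex and $u^*\equiv\frac12$.

In Euler's method, $y_j=t_jx_{j,1}+x_{j,2}$ satisfies

$$y_{j+1}-y_j=h\,(x_{j+1,1}+x_{j,1}-t_j).$$

The discrete cost vanishes if and only if $u_0=0$ and $u_j+u_{j-1}=1$ for $1\le j\le N-2$. Apart from its last value, every discrete optimal control is thus $0,1,0,1,\dots$, and

$$\|u_h^*-u^*\|_1\ge\tfrac12(1-h).$$

The discretization has created a sampling zero at $-1$, a phenomenon known from sampled systems [3]. For constant matrices Euler's method merely replaces $G(z)$ by $G((e^{\mathrm i\theta}-1)/h)$ and creates no such zero. Lemma 4.2 depends on this property.

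**Example 7.3 (Uniqueness does not replace (A1)).** Let $U=[0,1]^2\times[-1,1]$ and $x(0)=(0,0,1,0,0)$, and consider

$$\min\ \tfrac12\int_0^1(x_1-t^2/2)^2+x_4^2\,dt$$

subject to

$$\dot x_1=u_1+u_2+x_2,\quad\dot x_2=x_3,\quad\dot x_3=0,\quad\dot x_4=u_1-x_5,\quad\dot x_5=u_3 .$$

Up to an additive constant in the cost, this is a problem (OQ). Zero cost requires $u_1+u_2=0$ and $x_5=u_1$, so $u^*=0$ is the only optimal control.

On the grid take $u_{j,3}=(-1)^j/2$, so that $x_{j,5}\in\{0,h/2\}$. Put $u_{j,1}=x_{j,5}$ and $u_{j,2}=h/2-x_{j,5}$. This control is admissible and gives $x_{j,1}=t_j^2/2$ and $x_{j,4}=0$. It is therefore a discrete optimal control, and its $L^1$-distance from $u^*$ is at least $\frac12$ for every $N$.

## References

[1] W. Alt, R. Baier, M. Gerdts and F. Lempio, Error bounds for Euler approximation of linear-quadratic control problems with bang-bang solutions, *Numer. Algebra Control Optim.* 2 (2012), 547–570.

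[2] W. Alt, U. Felgenhauer and M. Seydenschwanz, Euler discretization for a class of nonlinear optimal control problems with control appearing linearly, *Comput. Optim. Appl.* 69 (2018), 825–856.

[3] K. J. Åström, P. Hagander and J. Sternby, Zeros of sampled systems, *Automatica* 20 (1984), 31–38.

[4] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139 (1990), 165–170.

[5] J. F. Bonnans and A. Festa, Error estimates for the Euler discretization of an optimal control problem with first-order state constraints, *SIAM J. Numer. Anal.* 55 (2017), 445–471.

[6] A. L. Dontchev and W. W. Hager, The Euler approximation in state constrained optimal control, *Math. Comp.* 70 (2001), 173–203.

[7] U. Felgenhauer, Discretization of semilinear bang-singular-bang control problems, *Comput. Optim. Appl.* 64 (2016), 295–326.

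[8] L. Han, M. K. Camlibel, J.-S. Pang and W. P. M. H. Heemels, A unified numerical scheme for linear-quadratic optimal control problems with joint control and state constraints, *Optim. Methods Softw.* 27 (2012), 761–799.

[9] J. L. Haunschmied, A. Pietrus and V. M. Veliov, The Euler method for linear control systems revisited, in *Large-Scale Scientific Computing*, Lecture Notes in Comput. Sci. 8353, Springer, 2014, 90–97.

[10] R. Hildebrand, L. V. Lokutsievskiy and M. I. Zelikin, Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side, arXiv:1506.02320.

[11] F. Murat, Compacité par compensation, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 5 (1978), 489–507.

[12] N. P. Osmolovskii and V. M. Veliov, Metric sub-regularity in optimal control of affine problems with free end state, *ESAIM Control Optim. Calc. Var.* 26 (2020), 47.

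[13] T. Scarinci and V. M. Veliov, Higher-order numerical scheme for linear quadratic problems with bang-bang controls, *Comput. Optim. Appl.* 69 (2018), 403–422.

[14] M. Seydenschwanz, Convergence results for the discrete regularization of linear-quadratic control problems with bang-bang solutions, *Comput. Optim. Appl.* 61 (2015), 731–760.

[15] G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112 (1989), 189–193.

[16] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996), 79–120.

[17] V. M. Veliov, Error analysis of discrete approximations to bang-bang optimal control problems: the linear case, *Control Cybernet.* 34 (2005), 967–982.

[18] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.

[19] J. Zhu, E. Trélat and M. Cerf, Planar tilting maneuver of a spacecraft: singular arcs in the minimum time problem and chattering, arXiv:1504.06219.
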